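\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IU}{\mathbb{U}}
\newcommand{\IW}{\mathbb{W}}
\newcommand{\RHinf}{\mathcal{RH}_\infty}
\newcommand{\dav}{\delta_{\rm av}}

\title{A Phase-Margin Proof of the Exact Robust Instability Radius for a Class of Cyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the formula of Hara, Hori, Iwasaki, Kao and Khong for the robust instability radius of a nominally unstable cyclic network with independent multiplicative perturbations. The agents share a stable, strictly proper model, and the static loop gain exceeds one. We assume that the squared inverse gain of the agent is convex and nondecreasing in the squared frequency, and that the critical subsystem peaks at a frequency where the agent lags by at most $\pi$. The proof needs only the argument principle and elementary convexity, and it dispenses with three of the five original conditions. The peak-frequency assumption is used in the original proof but omitted from the original statement, which is false without it. For minimum-phase agents we also determine the radius when this assumption fails.
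\end{abstract}

\section{Introduction}

A ring of genes, each repressing the next, can oscillate~\cite{Elowitz}, and the oscillation is tied to instability of the equilibrium~\cite{Hori}. Since models of such rings are approximate, one wants to know how large a stable dynamic perturbation must be to stabilize the linearized network. This threshold, measured in the $H_\infty$ norm, is the robust instability radius (RIR). Small-gain arguments bound it from below~\cite{Inoue}. The difficulty lies in the upper bound, which calls for one small perturbation that removes all unstable poles at once.

For a single loop, Hara, Iwasaki and Hori~\cite{Neuro} proposed to reach marginal stability with a first-order all-pass function and then to perturb that function. The phase change rate (PCR) theory of~\cite{PCR} gives conditions under which this succeeds. For rings, the same three authors~\cite{Cyclic} introduced a lower bound $\varrho_+$ and announced that it is exact for an odd number of first-order agents. Bounds for general networks appear in~\cite{Bounds}.

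The closest work is that of Hara, Hori, Iwasaki, Kao and Khong. Their main result~\cite[Theorem~3]{Source} identifies the RIR of a ring with $\varrho_+=1/\|g_*\|_\infty$, where $g_*$ is one distinguished scalar subsystem, under five conditions on the agent. Its proof reduces to homogeneous perturbations by averaging and rational approximation, and locates the critical eigenvalue by differentiating a distance function. It then verifies a PCR inequality, invokes a complex-coefficient extension of~\cite{PCR} to marginally stabilize $g_*$, and finally treats the other subsystems.

Our contribution is a direct proof based on one observation. For $\delta(s)=r(s-a)/(s+a)$ with $r,a>0$, the function $|1+\delta(j\omega)|^2$ is \emph{concave} in $\omega^2$. If the squared inverse gain of the agent is \emph{convex} in $\omega^2$, a perturbed loop gain that starts above one can cross one only once. The stability of the whole ring is then decided by the phase at that frequency, which we are free to prescribe. No PCR theory, marginal stabilization or rational approximation is needed, and the critical eigenvalue is identified as a by-product.

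Several ingredients are borrowed. The all-pass form of $\delta$ is that of~\cite{Neuro}, and the geometric averaging behind the lower bound is due to~\cite{Cyclic,Source}. The gain of the perturbed agent was used to handle the noncritical eigenvalues in~\cite[Section~4.1]{Cyclic} and~\cite[Proposition~6]{Source}. Prescribing a crossover frequency and a phase margin with a lead compensator is classical; see, e.g.,~\cite{Lead}.

The statement of~\cite[Theorem~3]{Source} needs one correction. Its proof rests on~\cite[Proposition~4]{Source}, which has a hypothesis on peak-gain frequencies that the theorem does not repeat. We keep that hypothesis, for $g_*$ only, and show by example that the theorem is false without it.

Section~\ref{sec:PF} fixes the setting. Sections~\ref{sec:Pre} and~\ref{sec:Exact} contain the entire proof. Section~\ref{sec:Peak} and the appendix, on which that proof does not depend, examine the peak-frequency hypothesis. Section~\ref{sec:Concl} concludes.

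\subsection*{Notation}
We write ORHP and CRHP for the open and closed right half planes, and $\RHinf$ for the proper real rational functions without CRHP poles. A rational function is \emph{unstable} if it has an ORHP pole. The norm $\|\cdot\|_\infty$ is the supremum on the imaginary axis, with the convention $1/\infty=0$. When $f(0)>0$, $\theta_f(\omega)$ is the continuous phase of $f(j\omega)$ with $\theta_f(0)=0$.

\section{Problem Formulation}
\label{sec:PF}

\subsection{System Setup}

Let $n\ge2$ agents $-\mu_i(1+\delta_i)h$ be connected in a ring. Here $h\in\RHinf$ is strictly proper, $\delta_i\in\RHinf$, and the real gains satisfy $\mu_1\cdots\mu_n=\mu^n$ with $\mu>0$. Put $\Delta:=\mathrm{diag}(\delta_1,\dots,\delta_n)$, so that $\|\Delta\|_\infty=\max_i\|\delta_i\|_\infty$. As all blocks are stable, the ring is internally stable exactly when
\[
\chi_\Delta:=1-(-\mu h)^n\prod_{i=1}^n(1+\delta_i)
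\]
has no CRHP zero. The RIR $\rho_*$ is the infimum of $\|\Delta\|_\infty$ over all such $\Delta$. Restricting to $\Delta=\delta I$ defines $\rho_h\ge\rho_*$.

The eigenvalues of the interconnection matrix are the roots $\lambda_k=\mu e^{j\gamma_k}$, $\gamma_k\in(-\pi,\pi]$, of $\lambda^n=(-\mu)^n$. Let
\[
\alpha:=\min_k|\gamma_k|=\begin{cases}0,& n\text{ even},\\ \pi/n,& n\text{ odd},\end{cases}
\qquad \lambda_*:=\mu e^{j\alpha}.
\]
Then $\lambda_*$ is one of the $\lambda_k$. With $\phi:=1/h$, define
\[
g_k:=\frac{\lambda_kh}{1-\lambda_kh},\quad
g_*:=\frac{\lambda_*}{\phi-\lambda_*},\quad
\varrho_+:=\max_{k\in\IU}\frac1{\|g_k\|_\infty},
\]
where $\IU$ collects the indices of the unstable $g_k$.

\subsection{Assumptions}

\noindent{\bf [Assumption 1]}: The nominal network is unstable, i.e., $\IU\ne\emptyset$, and $h(0)>1/\mu$.

\smallskip
\noindent{\bf [Assumption 2]}: The function $F(\Omega):=|\phi(j\sqrt\Omega)|^2$ is finite, convex and nondecreasing on $[0,\infty)$.

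\smallskip
\noindent{\bf [Assumption 3]}: $g_*$ attains its peak gain at a frequency in
\[
\IW:=\{\omega\ge0~|~\theta_\phi(\omega)\le\pi\}.
\]

\begin{remark}
\label{rem:compare}
Let $\omega_\pi\in(0,\infty]$ be the first positive frequency at which $\theta_\phi=\pi$, and let primes on $\phi$ and $|\phi|$ denote $d/d\omega$. In~\cite[Theorem~3]{Source}, Assumption~1 holds, $\phi$ is finite on the imaginary axis, and
\begin{itemize}
\item[(a)] $|\phi|$ is nondecreasing on $[0,\omega_\pi]$ and is at least $|\phi(j\omega_\pi)|$ afterwards;
\item[(b)] $\theta_\phi$ is nondecreasing on $[0,\omega_\pi]$;
\item[(c)] the curve $\phi(j\omega)$, $|\omega|\le\omega_\pi$, bounds a convex region containing the origin;
\item[(d)] $|\phi|\,(|\phi|)'\le\omega|\phi'|^2$ for $\omega\ge0$;
\item[(e)] $F''(\Omega)>0$ for $\Omega>0$.
\end{itemize}
Condition (a) gives $F'(0)\ge0$, so (a) and (e) imply Assumption~2. We never use (b), (c) or (d). Through~\cite[Proposition~4]{Source}, the original proof also assumes that the unstable $g_k$, among which it counts $g_*$, peak in $[0,\omega_\pi)$. This interval lies in $\IW$, so Assumption~3 asks no more than that proof does.
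\end{remark}

Replacing $h$ by $\mu h$ and $\mu$ by $1$ changes none of $\chi_\Delta$, $g_k$, $\IW$ or the assumptions. \emph{In Sections~\ref{sec:Pre} and~\ref{sec:Exact} and in the appendix we therefore take $\mu=1$.} Then $0<\phi(0)<1$ and
\[
1/|g_*(j\omega)|=|\phi(j\omega)-\lambda_*|.
\]

\section{Cyclic Network: Preliminaries}
\label{sec:Pre}

\subsection{Phase-Margin Criterion}

We use the Nyquist criterion in the following form.

\begin{defn}
Let $f$ be holomorphic near the CRHP and tend to zero at infinity there, with $f(\bar s)=\overline{f(s)}$ and $f(0)>0$. We say that $f$ has a \emph{single crossover} at $\omega_f>0$ if $|f(j\omega)|>1$ for $0\le\omega<\omega_f$ and $|f(j\omega)|<1$ for $\omega>\omega_f$. Its \emph{lag} is $\beta:=-\theta_f(\omega_f)$.
\end{defn}

\begin{lemma}
\label{lem:margin}
Let $f$ have a single crossover with lag $\beta$. Then $\beta\ge0$. For $|\gamma|\le\pi$, the function $1-e^{j\gamma}f$ has a CRHP zero if and only if $|\gamma|\le\beta$.
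\end{lemma}

\begin{proof}
Put $L:=e^{j\gamma}f$. On the imaginary axis, $|L|=1$ only at $\pm j\omega_f$, where $L=e^{j(\gamma\mp\beta)}$. Thus $1-L$ has an imaginary zero exactly when $\gamma+\beta$ or $\gamma-\beta$ lies in $2\pi\IZ$.

For any other $\gamma$, the argument principle equates the number of ORHP zeros with the net number of clockwise crossings of the ray $(1,\infty)$ by $L(j\omega)$. The ray can be met only for $|\omega|<\omega_f$. In that range $|L|>1$, so it is met exactly when the phase $\gamma+\theta_f(\omega)$ lies in $2\pi\IZ$. This phase runs from $\gamma+\beta$ to $\gamma-\beta$. The number of zeros is therefore
\[
\left\lfloor\frac{\gamma+\beta}{2\pi}\right\rfloor-\left\lfloor\frac{\gamma-\beta}{2\pi}\right\rfloor .
\]
If $\beta<0$, this would be negative for such a $\gamma$ with $|\gamma|<|\beta|$. Hence $\beta\ge0$. In both cases, then, a CRHP zero exists if and only if $[\gamma-\beta,\gamma+\beta]$ meets $2\pi\IZ$, that is, $|\gamma|\le\beta$.
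\end{proof}

Under Assumptions~1 and~2, the lemma applies to $h$. Indeed, $F$ is rational, nondecreasing and unbounded, hence strictly increasing, and $F(0)<1$. So $h$ has a single crossover, say at $\omega_c$, with lag $\theta_\phi(\omega_c)$. Some $1-\lambda_kh$ has an ORHP zero, so this lag is at least $|\gamma_k|\ge\alpha$. A second use of the lemma, with $\gamma=\alpha$, gives
\begin{equation}
\label{eq:nominal}
\theta_\phi(\omega_c)\ge\alpha,\qquad g_*\text{ has a CRHP pole}.
\end{equation}

\subsection{Lower Bound by Averaging}

The two results of this subsection are known~\cite{Cyclic,Source}. We include short proofs.

\begin{lemma}
\label{lem:mean}
If $r:=\|\Delta\|_\infty<1$, there is a function $\dav$, holomorphic near the CRHP, such that on the CRHP
\begin{equation}
\label{eq:factor}
|\dav|\le r,\qquad \chi_\Delta=\prod_{k=1}^n\bigl(1-\lambda_kh(1+\dav)\bigr).
\end{equation}
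\end{lemma}

\begin{proof}
Since $\Re(1+\delta_i)>0$ on the CRHP, we may use principal logarithms to define
\[
1+\dav:=\exp\Bigl(\frac1n\sum_{i=1}^n\log(1+\delta_i)\Bigr).
\]
The factorization follows from $\prod_k(1-\lambda_kz)=1-(-z)^n$. In the strip $|y|<\pi/2$, the inequality $|e^{x+jy}-1|\le r$ reads
\[
e^x+(1-r^2)e^{-x}-2\cos y\le0,
\]
and the left side is convex in $(x,y)$. Each $\log(1+\delta_i(s))$ satisfies the inequality, and hence so does their mean.
\end{proof}

\begin{prop}
\label{prop:lower}
Under Assumption~1, $\rho_*\ge\min\{1,\varrho_+\}$.
\end{prop}

\begin{proof}
Let $k\in\IU$ and $\|\Delta\|_\infty<\min\{1,1/\|g_k\|_\infty\}$. Then $|\lambda_kh\dav|<|1-\lambda_kh|$ on the imaginary axis. The same holds on large semicircles in the CRHP, because $h$ is strictly proper. By Rouch\'e's theorem, $1-\lambda_kh(1+\dav)$ has an ORHP zero, as $1-\lambda_kh$ does. By~\eqref{eq:factor}, $\Delta$ does not stabilize the ring.
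\end{proof}

\section{Cyclic Network: Exact RIR}
\label{sec:Exact}

\subsection{Stabilization by Phase Lead}

The next proposition is the central step. It stabilizes the whole ring at once, starting from any frequency in $\IW$.

\begin{prop}
\label{prop:upper}
Under Assumptions~1 and~2, $\rho_h<1$ and
\[
\rho_h\le|\phi(j\omega_0)-\lambda_*|\quad\text{for every }\omega_0\in\IW.
\]
\end{prop}

\begin{proof}
\emph{Reductions.} If $1-\phi(0)<r<1$, then $\|(1-r)h\|_\infty=(1-r)/\phi(0)<1$, so $\Delta=-rI$ stabilizes the ring. Hence
\begin{equation}
\label{eq:static}
\rho_h\le1-\phi(0)<1.
\end{equation}
If $\theta_\phi(\omega_0)<\alpha$, then by~\eqref{eq:nominal} some $\omega_1$ between $\omega_0$ and $\omega_c$ has $\theta_\phi(\omega_1)=\alpha$. Since $|\phi|$ is monotone and $|\phi(j\omega_c)|=1$,
\begin{align*}
|\phi(j\omega_1)-\lambda_*|&=\bigl||\phi(j\omega_1)|-1\bigr|\\
&\le\bigl||\phi(j\omega_0)|-1\bigr|\le|\phi(j\omega_0)-\lambda_*|.
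\end{align*}
We may thus assume $\alpha\le\theta_\phi(\omega_0)\le\pi$. By~\eqref{eq:static}, we may also assume $|\phi(j\omega_0)e^{-j\alpha}-1|<1-\phi(0)$. This forces $\omega_0>0$ and $0\le\theta_\phi(\omega_0)-\alpha<\pi/2$.

\emph{Construction.} For $\beta<\alpha$, put
\[
d:=\phi(j\omega_0)e^{-j\beta}-1,\qquad r:=|d|.
\]
Take $\beta$ so close to $\alpha$ that $r<1-\phi(0)$ and $0<\theta_\phi(\omega_0)-\beta<\pi/2$. Then $\Im(d)>0$. As $a$ ranges over $(0,\infty)$, the point $(j\omega_0-a)/(j\omega_0+a)$ traces the open upper unit semicircle. So we can choose $a>0$ such that
\[
\delta(s):=r\,\frac{s-a}{s+a}\quad\text{satisfies}\quad\delta(j\omega_0)=d,\quad\|\delta\|_\infty=r.
\]

\emph{Stability.} Let $f:=(1+\delta)h$ and $\Omega:=\omega^2$. The function
\[
F(\Omega)-|1+\delta(j\omega)|^2=F(\Omega)-(1+r)^2+\frac{4ra^2}{\Omega+a^2}
\]
is convex in $\Omega$. It equals $\phi(0)^2-(1-r)^2<0$ at $\Omega=0$ and vanishes at $\Omega=\omega_0^2$. It is therefore negative before $\omega_0^2$ and positive after. In other words, $f$ has a single crossover at $\omega_0$.

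Since $\Re(1+\delta)>0$, the continuous phase of $1+\delta$ is its principal argument, which is $\theta_\phi(\omega_0)-\beta$ at $\omega_0$. The lag of $f$ is thus $\beta$. As $\beta<\alpha\le|\gamma_k|$ for all $k$, Lemma~\ref{lem:margin} shows that $\chi_{\delta I}=\prod_k(1-\lambda_kf)$ has no CRHP zero. Hence $\rho_h\le r$, and $r\to|\phi(j\omega_0)-\lambda_*|$ as $\beta\uparrow\alpha$.
\end{proof}

\begin{remark}
The proof need not distinguish the parities of $n$. For even $n$ the construction would produce a negative lag, which Lemma~\ref{lem:margin} excludes. This just means that the bound~\eqref{eq:static} already settles the even case.
\end{remark}

\subsection{Main Result}

In view of Remark~\ref{rem:compare}, the following theorem contains~\cite[Theorem~3]{Source} with its peak-frequency hypothesis made explicit.

\begin{theorem}
\label{thm:main}
Under Assumptions~1--3,
\[
\rho_*=\rho_h=\varrho_+=1/\|g_*\|_\infty .
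\]
\end{theorem}

\begin{proof}
Since $\rho_*\le\rho_h<1$, Proposition~\ref{prop:lower} gives $\varrho_+\le\rho_*$. Proposition~\ref{prop:upper}, applied at the peak frequency, gives $\rho_h\le1/\|g_*\|_\infty$. By~\eqref{eq:nominal}, either $g_*$ is unstable or $\|g_*\|_\infty=\infty$, and in both cases $1/\|g_*\|_\infty\le\varrho_+$. Altogether,
\[
\varrho_+\le\rho_*\le\rho_h\le1/\|g_*\|_\infty\le\varrho_+ .\qedhere
\]
\end{proof}

\section{The Peak-Frequency Assumption}
\label{sec:Peak}

In this section $\mu>0$ is arbitrary again.

\subsection{A Counterexample}

Let $\phi(s)=(s+1)^m$ with $m\ge3$. Then $F=(1+\Omega)^m$ and $\theta_\phi=m\arctan\omega$, which gives (a), (b) and (e) of Remark~\ref{rem:compare}. Condition (d) reduces to $m\le m^2$. On $[0,\omega_\pi]$, the tangent angle $\pi/2+(m-1)\arctan\omega$ increases within $[\pi/2,3\pi/2)$. The upper half of the curve is thus the graph of a concave function, which gives (c).

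Take $m=8$, $n=2$ and $\mu=15$. If $\|\Delta\|_\infty<14/15$, then
\[
\chi_\Delta(0)=1-225(1+\delta_1(0))(1+\delta_2(0))<0,
\]
while $\chi_\Delta(+\infty)=1$, so $\chi_\Delta$ has a positive real zero. Thus Assumption~1 holds and $\rho_*\ge14/15$. However, $\phi(j)=16$, so $1/\|g_*\|_\infty\le1/15$. Assumption~1 and (a)--(e) alone therefore do not imply $\rho_*=1/\|g_*\|_\infty$. The cause is a later turn of the curve $\phi(j\omega)$ that passes close to $\lambda_*$.

\subsection{Exact RIR for Minimum-Phase Agents}

For minimum-phase agents, the correct radius is obtained by disregarding the later turns.

\begin{theorem}
\label{thm:mp}
Let Assumptions~1 and~2 hold, and let $h$ have no CRHP zero. Then
\[
\rho_*=\rho_h=\frac1\mu\min_{\omega\in\IW}|\phi(j\omega)-\lambda_*|.
\]
In particular, $\rho_*=1/\|g_*\|_\infty$ if and only if Assumption~3 holds.
\end{theorem}

\begin{proof}
See the appendix.
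\end{proof}

\begin{remark}
Odd rings also need Assumption~3. Take $m=5$, $n=3$ and $\mu=31$ above, so that $31^{1/5}e^{j\pi/15}-1$ is an unstable nominal pole. On $\IW$ we have $|\phi|\le\sec^5(\pi/5)<3$, so $\rho_*>28/31$. Yet $\phi(-j\sqrt3)=32e^{j\pi/3}$ gives $1/\|g_*\|_\infty\le1/31$.
\end{remark}

\begin{remark}
As in~\cite[Theorem~4]{Source}, let $\phi$ be a nonconstant real polynomial whose roots $z=x+jy$ satisfy $x<0$ and $|y|\le|x|$. Then $F$ is a positive multiple of a product of factors $\Omega+x^2$ and $\Omega^2+2(x^2-y^2)\Omega+|z|^4$. Its coefficients are nonnegative, so Assumption~2 holds. Theorem~\ref{thm:mp} therefore gives the RIR for this whole class under Assumption~1 alone. If the degree is at most two, as for the gene expression model of~\cite{Source}, then $|\theta_\phi|<\pi$ everywhere, and Assumption~3 follows from~\eqref{eq:sheet} below.
\end{remark}

\section{Conclusion}
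\label{sec:Concl}

Under Assumptions~1--3, the exact RIR of a cyclic network follows from Rouch\'e's theorem and one phase-margin computation. Assumption~3 cannot be dropped. For minimum-phase agents satisfying the other two assumptions, it is necessary and sufficient for $\rho_*=1/\|g_*\|_\infty$. For nonminimum-phase agents that violate it, we obtain only the bounds of Propositions~\ref{prop:lower} and~\ref{prop:upper}.

\appendix[Proof of Theorem~\ref{thm:mp}]

Let $R:=\min_{\omega\in\IW}|\phi(j\omega)-\lambda_*|$. The minimum exists because $\IW$ is closed and $|\phi(j\omega)|\to\infty$. By Proposition~\ref{prop:upper}, it suffices to show that no $\Delta$ with $r:=\|\Delta\|_\infty<\min\{1,R\}$ stabilizes the ring.

For $\omega>0$, the function $|\phi(j\omega)|\,h(s)$ has a single crossover at $\omega$, so $\theta_\phi(\omega)\ge0$ by Lemma~\ref{lem:margin}. For $\omega\in\IW$, the points $\phi(j\omega)$ and $\lambda_*$ thus both lie in the closed upper half plane, and $\phi(-j\omega)$ is no closer to $\lambda_*$ than $\phi(j\omega)$ is. Hence, for all real $\omega$,
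\begin{equation}
\label{eq:sheet}
|\theta_\phi(\omega)|\le\pi\ \Longrightarrow\ |\phi(j\omega)-\lambda_*|\ge R.
\end{equation}

Since $h$ has no CRHP zero, it has a holomorphic logarithm near the CRHP that is real at the origin. Fix an integer $N\ge1$ with $|\theta_\phi|\le N\pi$ on $\IR$. With $\dav$ from Lemma~\ref{lem:mean} and $t\in[0,1]$, define
\[
q_t:=1-\exp\frac{j\alpha+\log h+\log(1+t\dav)}{N}.
\]
At any zero of $q_t$ we have $\lambda_*h(1+t\dav)=1$.

Suppose $q_t(j\omega)=0$. Then $|\phi(j\omega)-\lambda_*|\le r<R$, and
\[
\alpha-\theta_\phi(\omega)+\arg\bigl(1+t\dav(j\omega)\bigr)\in2\pi N\IZ .
\]
This number has modulus below $\pi/3+N\pi+\pi/2<2\pi N$, so it is zero. Then $|\theta_\phi(\omega)|<\pi$, contradicting~\eqref{eq:sheet}.

So no $q_t$ has an imaginary zero. Also $q_t\to1$ at infinity, uniformly in $t$. By the argument principle, all $q_t$ have the same number of ORHP zeros. The function $h^{1/N}$ has a single crossover with lag $\theta_\phi(\omega_c)/N$, which is at least $\alpha/N$ by~\eqref{eq:nominal}. By Lemma~\ref{lem:margin}, $q_0$ has a CRHP zero, and hence so does $q_1$. By~\eqref{eq:factor}, $\chi_\Delta$ vanishes at that zero of $q_1$. \qed

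\end{document}
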